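# Global Optimality of Non-Separable Singular Value Penalties for Non-Rigid Structure from Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted nuclear norms with increasing weights often outperform convex penalties in non-rigid structure from motion. They are non-convex, however, and guarantees based on restricted isometries do not apply, because the null space of the camera operator contains matrices of rank one. We give a global theory for known orthographic cameras with a small baseline, a regime in which no convex singular value penalty prefers the true scene to a flat one.

Give the $K$ leading singular values weight $a$ and the others weight $1$. We prove that if $a$ exceeds the baseline, and the measurements have a sufficiently large spectral gap, then the objective has exactly one stationary point. The hypotheses can be checked on the data. For noisy measurements of a scene of rank $K$, every second order critical point of the bilinear parameterization with $10K+1$ columns is then globally optimal. We also determine the threshold on $a$ below which this optimum is the true scene. Both ends of the resulting window of weights are asymptotically sharp.

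## 1. Introduction

Non-rigid structure from motion (NRSfM) reconstructs a deforming object from one image per time instant. Under the linear shape basis model [3], the matrix $X$ that has one shape per row is of low rank. Once the camera rotations have been estimated, the shapes are commonly computed from

$$\min_X\ \sum_i a_i\sigma_i(X)+\|\mathcal AX-b\|^2. \tag{1}$$

Two kinds of weights are in use. Constant weights give the nuclear norm and a convex problem [5]. Increasing weights give a non-convex, non-separable penalty, and often better reconstructions [9, 10]. Valtonen Örnhag, Iglesias and Olsson [20] showed how a large family of such penalties can be written in bilinear form and minimized by second order methods.

These methods are local. It is therefore natural to ask whether they find the global minimizer, whether that minimizer is the true scene, and how the answers depend on the weights. The standard tool for such questions is the restricted isometry property (RIP) [18]. In NRSfM it fails for every camera motion. Moving the points of one frame along their viewing rays changes $X$ by a matrix of rank one and leaves all images unchanged.

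In this paper we answer the three questions when the viewing directions lie in a narrow cone. Convex singular value penalties lose the depth of the scene in this regime, so it is where a non-convex penalty has the most to offer.

### 1.1. Framework and Contributions

There are $F$ frames and $P$ points. Write $X=[Y,Z]$, where $Y\in\mathbb R^{F\times2P}$ holds the $x$- and $y$-coordinates and $Z\in\mathbb R^{F\times P}$ holds the depths. The cameras are orthographic and known, and frame $f$ is viewed along $(p_f,q_f,1)$. Let $M\in\mathbb R^{F\times2P}$ record where the observed viewing rays meet the plane $z=0$. The scenes that reproduce the images form the affine space

$$\mathcal F=\{[Y,Z]: Y-\mathcal LZ=M\},\qquad \mathcal LZ=[\operatorname{diag}(p)Z,\ \operatorname{diag}(q)Z],$$

and the squared reprojection error is $\operatorname{dist}^2(X,\mathcal F)$.

We denote the spectral, Frobenius and nuclear norms by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The *baseline* is a number $\beta>0$ that bounds the operator norm of $\mathcal L$ with respect to each of the three. If $p_f^2+q_f^2\le\epsilon^2$ for all $f$, we can take $\beta=\sqrt2\,\epsilon$, and we can take $\beta=\epsilon$ when $q=0$. Indeed, $\epsilon$ is a bound in the first two norms, and $\mathcal L$ maps rank one matrices to matrices of rank at most two, or at most one when $q=0$.

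Fix $K\geq1$ and $0<a\le1$. Let $a_i=a$ for $i\le K$ and $a_i=1$ for $i>K$. We study

$$\Phi(X)=h(X)+\frac1{2\lambda}\operatorname{dist}^2(X,\mathcal F),\qquad h(X)=\sum_ia_i\sigma_i(X), \tag{2}$$

where $\lambda=0$ stands for the constraint $X\in\mathcal F$. For $\lambda>0$ and factors with $k$ columns, the bilinear version is the smooth function

$$\Psi(B,C)=\sum_{i=1}^ka_i\frac{\|B_i\|^2+\|C_i\|^2}2+\frac1{2\lambda}\operatorname{dist}^2(BC^T,\mathcal F). \tag{3}$$

Our contributions are the following.

i) If $a>\beta$, and the baseline is small relative to a spectral gap of $M$, then $\Phi$ has exactly one stationary point (Theorem 1). No ground truth or noise model is assumed.

ii) With sufficiently many columns, all second order critical points of $\Psi$ are then global minimizers (Theorem 2).

iii) There is an explicit threshold $\bar a$, proportional to the baseline, that separates exact recovery from failure. Below it, the error under noise has the optimal order (Theorem 3).

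iv) Convex singular value penalties fail, and the bound $a>\beta$ cannot be lowered by any constant factor (Propositions 1 and 2).

For exact data and a baseline tending to zero, the picture is as follows.

| Leading weight | Outcome |
|---|---|
| $a>\bar a$, including the nuclear norm | The true scene is not stationary. |
| $\beta<a<\bar a$ | The true scene is the only stationary point. |
| $a<\min(\beta,\bar a)$ | The true scene is the only stationary point that costs no more than the usual initialization. Other local minima can exist. |

### 1.2. Related Work

The nuclear norm formulation of NRSfM is due to Dai *et al.* [5], and Kumar [10] replaced it by a weighted one. Iglesias *et al.* [9] proved that, for non-negative and non-decreasing weights,

$$\sum_ia_i\sigma_i(X)=\min_{BC^T=X}\sum_ia_i\frac{\|B_i\|^2+\|C_i\|^2}2. \tag{4}$$

This was extended to quadratic envelopes in [20]. These identities compare the minimum values of two formulations. They do not exclude local minima.

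Under RIP, stationary points of non-convex rank penalties were studied in [14, 15], and for a class of non-separable penalties in [16]. Our proof shares with these papers the strategy of comparing subgradients at two stationary points. Both [15] and [16] point out that their hypotheses fail for NRSfM. For factorized objectives there are landscape results under random sampling [6], sharp results under RIP or bounded condition number [12, 21], and an extension aimed at rank one measurements [11]. To our knowledge, no result of either kind has been available for (1) in NRSfM.

Several ingredients below are known. Writing $h$ as a difference of convex functions is familiar from the truncated nuclear norm [8]. Using a zero column to pass from the factors to $X$ follows [2, 7]. Expansions in a small baseline are classical in rigid reconstruction [13]. The constant $\alpha$ of Section 4 is related to the notion of reconstructability for a known trajectory basis [17, 19], whereas here the basis is unknown.

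## 2. Overview of the Approach

### 2.1. Stationary Points

The direction space of $\mathcal F$ is $\mathcal N=\{[\mathcal LD,D]\}$. Subscripts $Y$ and $Z$ denote the two column blocks of an $F\times3P$ matrix, and the corresponding row blocks of a matrix of right singular vectors. If $U$ has orthonormal columns, we write $U^\perp=I-UU^T$.

We call $X$ *stationary* if it has a compact SVD $X=\sum_{i\le\ell}\sigma_iu_iv_i^T$, with non-increasing singular values, and there is a $G\in\mathcal N^\perp$ such that

$$X+\lambda G\in\mathcal F,\qquad\|G\|\le1,\qquad Gv_i=a_iu_i,\quad G^Tu_i=a_iv_i\quad(i\le\ell). \tag{5}$$

For $\lambda>0$, the matrix $G$ is the negative gradient of the data term.

Every local minimizer $X$ is stationary. To see this, put $J=\sum_{i\le\min(K,\ell)}u_iv_i^T$. The convex function $X'\mapsto\|X'\|_*-(1-a)\langle J,X'\rangle$ majorizes $h$ and agrees with it at $X$. So $X$ minimizes the corresponding convex objective, whose optimality condition gives (5). Since $\Phi$ is coercive, a global minimizer exists.

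### 2.2. The Weights Limit the Depth

We say that $X$ is *$s$-frontal*, for $0<s\le1$, if $YY^T\succeq s^2XX^T$. Equivalently, $\bar V=[v_1,\dots,v_\ell]$ satisfies $\|\bar V_Z\|^2\le1-s^2$.

**Lemma 1.** *At a stationary point,*

$$\|G_Z\|\le\beta,\qquad\|\bar V_Z\|\le\beta/a,\qquad\|Y-\mathcal LZ-M\|\le(1+\beta^2)\lambda.$$

*Proof.* For every $D$ we have $\langle G_Z,D\rangle=-\langle G_Y,\mathcal LD\rangle\le\beta\|G_Y\|\|D\|_*$. This gives the first bound. The second follows from $[u_1,\dots,u_\ell]^TG_Z=\operatorname{diag}(a_i)\bar V_Z^T$. The third follows from $Y-\mathcal LZ-M=-\lambda(G_Y-\mathcal LG_Z)$. ∎

In particular, every nuclear norm solution has $\|Z\|\le\beta\|X\|$. A scene with substantial depth can only be stationary if $a=O(\beta)$, and then $h$ is far from convex.

### 2.3. Two Scales of Curvature

We will use the decomposition

$$h(X)=a\|X\|_*+(1-a)\sum_{i>K}\sigma_i(X).$$

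When $a$ is of order $\beta$, the convex term is much the smaller one. Along $\mathcal N$ it still contributes positive curvature of order $\beta$. By Lemma 1, the subgradient of the second term at a stationary point has almost no depth component, while a direction in $\mathcal N$ consists almost entirely of depth. We will show that its negative curvature between two stationary points is only of order $\beta^2$. The convex term therefore dominates.

## 3. Main Theoretical Results

Assume $m:=\sigma_K(M)>0$, and put

$$\kappa=\frac{\sigma_1(M)}m,\qquad\delta=\max\Big\{\beta\kappa,\ \frac{\beta^2\kappa}a,\ \frac{\sigma_{K+1}(M)}m,\ \frac\lambda m\Big\}. \tag{6}$$

**Theorem 1.** *Let $0<s\le1$ and $\delta\le s^5/100$.*

*(i) If $\beta\le a\sqrt{1-s^2}$, then $\Phi$ has exactly one stationary point.*

*(ii) If $a\le s/100$ and the set $\{\Phi\le am/(2s)\}$ is non-empty, then this set contains exactly one stationary point.*

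*In both cases the point is the global minimizer, and it is $s$-frontal.*

The proof uses only the norm bounds on $\mathcal L$. The theorem therefore holds for any linear $\mathcal L$, including rays that vary from point to point. It also transfers to quadratic envelopes. If the envelope of $h$ is formed with a curvature strictly larger than that of the data term, then every local minimizer of the relaxed objective is a local minimizer of $\Phi$ [4].

For the bilinear objective, let $d$ be the number of singular values of the usual $2F\times P$ matrix of image coordinates that are at least $\lambda/\sqrt3$.

**Theorem 2.** *Let $\lambda>0$, $a<1$ and $k>K+3d$. If $\nabla\Psi(B,C)=0$ and $\nabla^2\Psi(B,C)\succeq0$, then $BC^T$ is stationary and $\Psi(B,C)=\Phi(BC^T)$. Hence $(B,C)$ is a global minimizer under the hypotheses of Theorem 1(i). The same holds under those of Theorem 1(ii) if $\Psi(B,C)\le am/(2s)$.*

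In the noise model of Section 4 we have $d\le3K$, so any $k\geq10K+1$ is sufficient.

### 3.1. Theoretical Background

We first locate the singular values of a frontal scene. Throughout, $\mu=0.97m$ and $\theta=s^3/30$. Note that $\beta\le\delta$.

**Lemma 2.** *Let $\delta\le s^5/100$. If $X$ is $s$-frontal and $\|Y-\mathcal LZ-M\|\le1.01\lambda$, then*

$$\|Y-M\|\le\frac{2.04\,\delta m}s,\qquad\sigma_1(X)\le\frac{1.03\,\kappa m}s,\qquad\sigma_K(X)\ge\sigma_K(Y)\ge\mu,\qquad\sigma_{K+1}(X)\le\theta\mu.$$

*Proof.* Frontality gives $\sigma_i(Y)\le\sigma_i(X)\le\sigma_i(Y)/s$. Thus $\|Y-M\|\le(\beta/s)\|Y\|+1.01\lambda$. Since $\beta/s\le0.01$ and $\lambda\le0.01m$, it follows that $\|Y\|\le1.03\kappa m$. This proves the first two bounds. Weyl's inequality then gives $\sigma_K(Y)\ge0.979m$ and $\sigma_{K+1}(X)\le3.04\,\delta m/s^2\le\theta\mu$. ∎

Next we quantify the convexity of the nuclear norm. Write $|A|=(AA^T)^{1/2}$. We use the inequality of Araki and Yamagami [1],

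$$\big\||A'|-|A|\big\|_F\le\sqrt2\,\|A'-A\|_F.$$

**Lemma 3.** *Suppose that $\|S\|\le1$ and $\langle S,A\rangle=\|A\|_*$. For every $A'$ we can write $A'-A=\Delta S+R$, where*

$$\|\Delta\|_F\le\sqrt2\,\|A'-A\|_F,\qquad\|R\|_F^2\le2\|A'\|\big(\|A'\|_*-\langle S,A'\rangle\big).$$

*Moreover, $A=|A|S$.*

*Proof.* Let $A'=\sum\sigma_iu_iv_i^T$ be an SVD, and put $R=A'-|A'|S$. Then

$$\|R\|_F^2=\sum\sigma_i^2\|v_i-S^Tu_i\|^2\le2\|A'\|\sum\sigma_i(1-u_i^TSv_i).$$

Taking $A'=A$ shows that $A=|A|S$. Now put $\Delta=|A'|-|A|$. ∎

### 3.2. Proof of Theorem 1

We first show that there is at most one $s$-frontal stationary point. Let $X$ be such a point. Lemmas 1 and 2 apply to it, so its rank is at least $K$. Split its SVD as

$$X=X_K+T,\qquad X_K=U\Sigma V^T,$$

where $X_K$ contains the $K$ leading terms. Put $N=G-aUV^T=U^\perp G$ and $S=UV^T+N$. Then

$$U^TN=0,\quad NV=0,\quad\|N\|\le1,\quad\|N_Z\|\le\beta,\quad\langle N,T\rangle=\|T\|_*. \tag{7}$$

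Furthermore, $\|S\|\le1$, $\langle S,X\rangle=\|X\|_*$ and $G=aS+(1-a)N$.

Let primes denote the same objects at a second such point $X'$. Set

$$H=X'-X,\qquad n=\|H\|_F,\qquad e=\lambda\|G'-G\|_F,\qquad w=\beta n+e.$$

By (5), the matrix $H+\lambda(G'-G)$ is the orthogonal projection of $H$ onto $\mathcal N$. Since $\lambda\le s^2m/100$, it follows that

$$\|H_Y\|_F\le w,\qquad\langle G'-G,H\rangle=-\lambda\|G'-G\|_F^2\le-\frac{100e^2}{s^2m}. \tag{8}$$

We now bound this inner product from below.

**Step 1: the convex term.** Frontality gives $V_Y^TV_Y\succeq s^2I$. Define

$$\Theta=V_Y(V_Y^TV_Y)^{-1}V_Z^T,\qquad\Lambda(A)=A_Z-A_Y\Theta.$$

Since $V_Y^TV_Y+V_Z^TV_Z=I$, we have $1+\|\Theta\|^2\le s^{-2}$. So $\Lambda$ is right multiplication by a matrix of norm at most $1/s$. It annihilates $UV^T$. From $N_YV_Y=-N_ZV_Z$ we get $\Lambda(N)=N_Z(I+\Theta^T\Theta)$, and therefore $\|\Lambda(S)\|\le\beta/s^2$.

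Write $H=\Delta S+R$ as in Lemma 3. The identity $H=H_Y[I,\Theta]+[0,\Lambda(H)]$ gives

$$n\le\frac ws+\frac{\sqrt2\,\beta n}{s^2}+\frac{\|R\|_F}s.$$

As $\beta\le s^2/100$, we obtain $0.97sn\le e+\|R\|_F$. Hence $\|R\|_F^2\ge0.47s^2n^2-e^2$.

The same estimate holds with the two points exchanged, and

$$\langle S'-S,H\rangle=\big(\|X'\|_*-\langle S,X'\rangle\big)+\big(\|X\|_*-\langle S',X\rangle\big).$$

Lemmas 2 and 3 now yield

$$\langle S'-S,H\rangle\ge\frac{0.45s^3n^2}{\kappa m}-\frac{e^2}m. \tag{9}$$

**Step 2: the depth of the tails.** Let $\Delta_K=X_K'-X_K$. Since $U^\perp X_K'V^\perp=U^\perp\Delta_K(X_K')^+\Delta_KV^\perp$, Lemma 2 gives $|\langle X_K',T\rangle|\le\theta\|\Delta_K\|_F^2$. The same bound holds for $|\langle X_K,T'\rangle|$. Expanding $H=\Delta_K+(T'-T)$, we find

$$n^2\ge(1-4\theta)\|\Delta_K\|_F^2+\|T'-T\|_F^2\geq\|T'-T\|_F^2.$$

Put $g=\|T'\|_*-\langle N,T'\rangle\ge0$ and $r=\sqrt{2\theta\mu g}$. Apply Lemma 3 to $T$, $T'$ and $N$, and take the depth block. By (7),

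$$\|T_Z'-T_Z\|_F\le\sqrt2\,\beta n+r. \tag{10}$$

**Step 3: the non-convex term.** Put

$$x=\|U^\perp U'\Sigma'\|_F,\qquad y=\mu\|NV'\|_F,$$

so that $|\langle N,X_K'\rangle|\le xy/\mu$. We derive one inequality for each of $x$ and $y$.

First, $NV'\Sigma'=NX'^TU'=NT^TU'+NH^TU'$. Here $\|T^TU'\|_F\le\|T\|\|U^\perp U'\|_F\le\theta x$, and $\|NH^T\|_F\le\|H_Y\|_F+\beta n\le2w$. Thus

$$y\le2w+\theta x. \tag{11}$$

Second, $(T'-T)V'=-TV'$, and therefore

$$U^\perp U'\Sigma'\,V_Y'^TV_Y'=U^\perp\big(H_YV_Y'+TV'+(T_Z'-T_Z)V_Z'\big).$$

Since $T=|T|N$, we have $\|TV'\|_F\le\theta y$. Together with (10), this gives

$$s^2x\le(1+\sqrt2)w+\theta y+r. \tag{12}$$

With $\theta=s^3/30$, inequalities (11) and (12) imply

$$s^2x\le2.5w+1.1r,\qquad y\le2.1w+0.04r.$$

Consequently $s^2xy\le5.4w^2+10r^2$. Since $r^2=s^3\mu g/15$, we obtain

$$\langle N'-N,X'\rangle=g-\langle N,X_K'\rangle\ge g-\frac{5.4w^2}{s^2\mu}-\frac{2g}3\ge-\frac{5.6w^2}{s^2m}.$$

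Add the same inequality with the points exchanged, and use $w^2\le2\beta^2n^2+2e^2$. This gives

$$\langle N'-N,H\rangle\ge-\frac{23(\beta^2n^2+e^2)}{s^2m}. \tag{13}$$

**Step 4: uniqueness.** By (6), $\beta^2\le as^5/(100\kappa)$. Combining (9) and (13), we get

$$\langle G'-G,H\rangle\ge\frac{0.22\,as^3n^2}{\kappa m}-\frac{24e^2}{s^2m}.$$

Comparison with (8) shows that $n=0$.

**Step 5: frontality.** In case (i), every stationary point is $s$-frontal by Lemma 1.

In case (ii), let $X$ be stationary with $\Phi(X)\le am/(2s)$. Then $\|X\|\le m/(2s)$, and $\sigma_{K+1}(X)\le h(X)\le m/200$. Lemma 1 gives $\|Y-M\|\le\beta\|X\|+1.01\lambda<0.02m$. So $X$ has rank at least $K$, and

$$\sigma_K(\Sigma V_Y^T)\ge\sigma_K(Y)-\|T\|\ge0.97m.$$

Hence $\sigma_K(V_Y)\ge1.94s$, and $\|V_Z\|^2\le1-3s^2$. The remaining right singular vectors have weight $1$, so their depth block has norm at most $\|G_Z\|\le\beta$. Therefore $\|\bar V_Z\|^2\le1-3s^2+\beta^2\le1-s^2$.

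In both cases the stationary points considered include every global minimizer. ∎

### 3.3. Proof of Theorem 2

The number of columns is controlled by the fact that all points are seen by the same cameras.

**Lemma 4.** *Let $\lambda>0$, $G\in\mathcal N^\perp$ and $X+\lambda G\in\mathcal F$. If $X=\Gamma G$ for some $\Gamma\succeq0$, then $\sigma_{3d+1}(G)<1$. In particular, every stationary point has rank at most $K+3d$.*

*Proof.* Let a tilde denote vertical stacking of the three $F\times P$ blocks. In this layout, projection onto $\mathcal N^\perp$ is left multiplication by an orthogonal projector $\Pi$. The matrix $W=\Pi\widetilde{[M,0]}$ has the same non-zero singular values as the matrix of image coordinates. The hypotheses give

$$\big(\lambda I+\Pi(I_3\otimes\Gamma)\Pi\big)\tilde G=W.$$

The inverse of the matrix in parentheses has norm at most $1/\lambda$. So $\tilde G$ is the sum of a matrix of rank at most $d$ and a matrix of norm less than $1/\sqrt3$. Undoing the stacking multiplies the rank by at most $3$ and the norm by at most $\sqrt3$. This proves the first claim.

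At a stationary point take $\Gamma=\sum(\sigma_i/a_i)u_iu_i^T$. Each index $i$ with $K<i\le\ell$ contributes a singular value $1$ to $G$. ∎

*Proof of Theorem 2.* Let $G$ be the negative gradient of the data term at $X=BC^T$. The equations $\nabla\Psi=0$ read

$$GC_i=a_iB_i,\qquad G^TB_i=a_iC_i.$$

Columns with different weights lie in different eigenspaces of $GG^T$, or of $G^TG$, and are therefore orthogonal. Within a group of equal weights, the same equations give $B_i^TB_j=C_i^TC_j$.

Applying one orthogonal transformation to the columns of a group in both factors preserves $\Psi$. We may thus assume that $B_i=\sqrt{x_i}\,u_i$ and $C_i=\sqrt{x_i}\,v_i$. Here the $x_i$ are non-increasing within each group, and the $u_i$ and $v_i$ with $x_i>0$ form orthonormal systems.

Rotate the columns $i\le K$ and $j>K$ of both factors by an angle $\phi$. This fixes $X$ and changes $\Psi$ by $(1-a)(x_i-x_j)\sin^2\phi$. The second order condition gives $x_i\ge x_j$. Hence $x_i=\sigma_i(X)$ and $\Psi(B,C)=\Phi(X)$.

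Since $X=B\operatorname{diag}(a_i)^{-1}B^TG$, Lemma 4 shows that at most $3d$ columns of weight $1$ are non-zero. So $x_k=0$. Replacing $(B_k,C_k)$ by $(tu,tv)$, for unit vectors $u$ and $v$, changes $\Psi$ by $t^2(1-u^TGv)+O(t^4)$. It follows that $\|G\|\le1$, which completes (5).

Finally, $\min\Psi\ge\min\Phi$ by (4), so global optimality follows from Theorem 1. ∎

## 4. Application to Shape Recovery

### 4.1. The Recovery Threshold

Let the true scene have rank $K$, with compact SVD $X^*=[Y^*,Z^*]=U\Sigma V^T$. Assume that $\operatorname{rank}Y^*=K$, that $Z^*\ne0$, and that

$$M=Y^*-\mathcal LZ^*+E,\qquad\|E\|\le\lambda/3.$$

In the notation of Lemma 4, $W=\Pi\tilde X^*+\Pi\widetilde{[E,0]}$. The first term has rank at most $3K$, and the second has norm at most $\sqrt2\lambda/3$. Thus $d\le3K$ when $\lambda>0$.

Let $Q$ be the orthogonal projector onto the null space of $Y^*$. Let $\mathcal D=\{D:U^\perp D=0\}$ be the space of depth changes that preserve the column space. The matrix

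$$\mathcal KD=U^\perp(\mathcal LD)Q$$

is the part of the resulting image change that no rank preserving change of $Y^*$ can absorb to first order. Define

$$\alpha=\min_{0\ne D\in\mathcal D}\frac{\|\mathcal KD\|_*}{\|D\|_*},\qquad\bar a=\min\big\{\|\mathcal KD\|_*:D\in\mathcal D,\ \langle UV_Z^T,D\rangle=1\big\}.$$

We assume $\alpha>0$, which says that the depth is identifiable to first order in the baseline. Note that $\alpha\le\beta$ and $\bar a\ge\alpha/\|V_Z\|$. Finally, define the margin

$$\chi=\Big(1-\frac a{\bar a}\Big)\frac\alpha\beta\le1.$$

**Theorem 3.** *Let $\delta\le s^5/100$, and let $X^*$ be $s$-frontal.*

*(i) If $\chi\ge3a+18\delta/s$, then every $s$-frontal global minimizer $\hat X$ of $\Phi$ satisfies*

$$\|\hat X-X^*\|_*\le\frac{180\,K\lambda}{\chi\beta}.$$

*In particular, $\hat X=X^*$ when $\lambda=0$.*

*(ii) If $\lambda=0$ and $\chi<-(a+\beta/s)$, then $X^*$ is not stationary.*

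*Proof.* (i) Put

$$H=\hat X-X^*,\quad D=UU^TH_Z,\quad\Xi=H_Y-\mathcal LH_Z,\quad\eta=\|H_Y\|_*,\quad\xi=\|\Xi\|_*.$$

Since $U^\perp H=U^\perp\hat X$, frontality of $\hat X$ gives $\|U^\perp H_Z\|_*\le\eta/s$. Consequently,

$$\|H_Y-\mathcal LD\|_*\le\beta\eta/s+\xi,\qquad\eta\le1.02\big(\beta\|D\|_*+\xi\big). \tag{14}$$

Lemma 2 applies to both $\hat X$ and $X^*$, so $\|H_Y\|\le4.08\,\delta m/s$. Let $\hat Y_K$ be the truncated SVD of $\hat Y$ of rank $K$. The matrix

$$U^\perp\hat Y_KQ=U^\perp H_Y\hat Y_K^+H_YQ$$

has nuclear norm at most $\eta\|H_Y\|/\mu\le4.3\,\delta\eta/s$. Using (14), we obtain

$$\sum_{i>K}\sigma_i(\hat X)\ge\|U^\perp(\hat Y-\hat Y_K)Q\|_*\ge\|\mathcal KD\|_*-\xi-6\delta\eta/s.$$

For the leading singular values, the definition of $\bar a$ gives

$$\sum_{i\le K}\sigma_i(\hat X)\ge\langle UV^T,\hat X\rangle\ge\|X^*\|_*-\eta-\|\mathcal KD\|_*/\bar a.$$

Combining these with $a+6\delta/s\le\chi/3$ and (14), we get

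$$h(\hat X)-h(X^*)\ge\chi\beta\|D\|_*-\xi-\chi\eta/3\ge0.66\,\chi\beta\|D\|_*-1.34\,\xi. \tag{15}$$

We claim that the left side is at most $\xi$. For $\lambda=0$ this follows from optimality. For $\lambda>0$, let $G^*\in\mathcal N^\perp$ be the negative gradient of the data term at $X^*$. Then $\lambda(G_Y^*-\mathcal LG_Z^*)=E$ and $\|G_Z^*\|\le\beta\|G_Y^*\|$, so $\|G_Y^*\|\le1$. Optimality of $\hat X$ and convexity of the data term give

$$h(\hat X)-h(X^*)\le\langle G^*,H\rangle=\langle G_Y^*,\Xi\rangle\le\xi.$$

Now (15) and (14) yield $\beta\|D\|_*\le3.6\,\xi/\chi$ and $\eta\le4.7\,\xi/\chi$. Since $\beta\le s/100$,

$$\|H\|_*\le\|D\|_*+\eta+\eta/s\le\frac{4\xi}{\chi\beta}.$$

It remains to bound $\xi$, which vanishes when $\lambda=0$. For $\lambda>0$, Lemma 4 gives $\operatorname{rank}H\le11K$, and hence $\operatorname{rank}\Xi\le33K$. By Lemma 1, $\|\Xi\|\le1.01\lambda+\|E\|\le1.35\lambda$. So $\xi\le45K\lambda$.

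(ii) Suppose that $X^*$ is stationary, with $G=aUV^T+N$ as in (7). With $\Theta$ as in Step 1 of Section 3.2, we have $N_Y(I-Q)=-N_Z\Theta^T$, which has norm at most $\beta/s$.

Let $D$ attain the minimum that defines $\bar a$. Then $\|D\|_*\le\bar a/\alpha$. The equation $\langle G,[\mathcal LD,D]\rangle=0$ reads

$$a=-\langle N_Y,\mathcal KD\rangle-\langle aUV_Y^T+N_Y(I-Q),\mathcal LD\rangle\le\bar a+\Big(a+\frac\beta s\Big)\frac{\beta\bar a}\alpha.$$

This is equivalent to $\chi\ge-(a+\beta/s)$. ∎

For a fixed margin and $P\ge K$, no method can improve the order of the error bound. Take $D\in\mathcal D$ with $K$ singular values equal to $\lambda/(3\beta)$. The scenes $X^*$ and $X^*+[0,D]$ both have rank $K$, and both explain the exact images of $X^*$ within the permitted noise. Their distance in nuclear norm is $K\lambda/(3\beta)$.

We can now state the limit of small baseline. Let $X_0$ be the element of $\mathcal F$ of least Frobenius norm. This is the pseudo-inverse initialization used in [5, 10, 20].

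**Corollary 1.** *Fix a scene and slopes $(p,q)$ with constants $\beta$, $\alpha>0$ and $\bar a$. Replace the slopes by $(\epsilon p,\epsilon q)$, and take exact data, $\lambda=0$ and $a=\epsilon a_0$ with $a_0>0$. For all sufficiently small $\epsilon>0$:*

*(i) If $a_0>\bar a$, then $X^*$ is not stationary.*

*(ii) If $\beta<a_0<\bar a$, then $X^*$ is the only stationary point.*

*(iii) If $a_0<\bar a$, then $X^*$ is the only stationary point with $h(X)\le h(X_0)$.*

*Proof.* The three constants scale linearly with $\epsilon$, so $\chi$ does not depend on $\epsilon$. Since $M=Y^*+O(\epsilon)$, we have $\delta=O(\epsilon)$. Also $X_0=[Y^*,0]+O(\epsilon)$, so $h(X_0)/a$ stays bounded.

We can therefore fix $s>0$ so small that $X^*$ is $s$-frontal and $h(X_0)\le am/(2s)$ for small $\epsilon$. In case (ii) we also require $\beta\le a_0\sqrt{1-s^2}$. Theorems 1 and 3 now apply. ∎

Part (iii) puts no restriction on how deep the scene is.

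### 4.2. Failure Outside the Window

The flattening in Lemma 1 is not peculiar to the nuclear norm.

**Proposition 1.** *Suppose that the data are exact and $\beta\|Z^*\|_*<\sigma_1(X^*)-\sigma_1(Y^*)$. Then the flat scene $[M,0]\in\mathcal F$ satisfies $\varphi([M,0])\le\varphi(X^*)$ for every convex function $\varphi$ that depends only on the singular values.*

*Proof.* Since $\sigma_i(Y^*)\le\sigma_i(X^*)$ for all $i$, every $j$ satisfies

$$\sum_{i\le j}\sigma_i(M)\le\sum_{i\le j}\sigma_i(Y^*)+\beta\|Z^*\|_*<\sum_{i\le j}\sigma_i(X^*).$$

Thus $\boldsymbol\sigma([M,0])$ is a convex combination of signed permutations of $\boldsymbol\sigma(X^*)$, and the claim follows. ∎

At the other end of the window, spurious minima with very large depth appear.

**Proposition 2.** *For every $\tau>1$ there is a rigid scene with $F=2$, $P=3$ and $K=1$ that has the following property. Take $p=(\epsilon,-\epsilon)$, $q=0$, $\beta=\epsilon$, $a=\beta/\tau$, exact data and $\lambda=0$. Then $\delta=O(\epsilon)$, and $\Phi$ has a non-global local minimizer for all small $\epsilon$.*

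*Proof.* Let both rows of $X^*$ equal $[x,y,z]/\sqrt2$, where $x,y,z\in\mathbb R^3$ are orthogonal with norms $1,\nu,1$. Clearly $\delta=O(\epsilon)$. After an orthogonal transformation of the two rows, $\mathcal F$ consists of the matrices

$$\begin{pmatrix}x+d_2&y&z+d_1/\epsilon\\d_1&0&d_2/\epsilon\end{pmatrix},\qquad d_1,d_2\in\mathbb R^3,$$

and $\tau h=\epsilon\sigma_1+\tau\sigma_2$.

For $g\in\mathbb R^3$ and small $\phi$, define

$$f(g,\phi)=\cos\phi\,\Big(\frac{\|g\|}{\cos2\phi}+\tau\sqrt{\|x+g\|^2+\nu^2}\Big).$$

The function $f(\cdot,0)$ is strictly convex. For small $\nu>0$, its minimizer and minimum are

$$g_0=-\Big(1-\frac\nu{\sqrt{\tau^2-1}}\Big)x,\qquad f_0=1+\nu\sqrt{\tau^2-1}.$$

Fix $\nu$ so small that also $4\|g_0\|>f_0$. Since

$$f(g,\phi)=f(g,0)+\phi^2\big(2\|g\|-f(g,0)/2\big)+O(\phi^4),$$

the point $(g_0,0)$ is a strict local minimizer of $f$.

Fix a small closed ball centered at $(d_1,d_2)=(0,g_0)$. At the interior point $(-\epsilon z,g_0)$ we have $\limsup_{\epsilon\to0}\tau h\le f_0$.

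Now take any sequence in the ball along which $\epsilon\to0$ and $h$ stays bounded. Pass to a subsequence on which the points converge to $(\bar d_1,\bar d_2)$ and the second left singular vectors converge to $(\cos\phi,\sin\phi)$, with $\cos\phi\ge0$. Boundedness of $\sigma_2$ forces $\bar d_1=-\tan\phi\,\bar d_2$, so $\phi$ is small. With $g=(1-\tan^2\phi)\bar d_2$, we get

$$\epsilon\sigma_1\to\frac{\|g\|\cos\phi}{\cos2\phi},\qquad\liminf\sigma_2\ge\cos\phi\,\sqrt{\|x+g\|^2+\nu^2}.$$

Hence $\liminf\tau h\ge f(g,\phi)\ge f_0$. The last inequality is strict if the sequence lies on the boundary.

For small $\epsilon$, the minimum over the ball is therefore attained in the interior, and its value tends to $f_0/\tau>0$. It is not global, because $h(X^*)=O(\epsilon)$. ∎

### 4.3. An Explicit Example

Suppose that the deformation is uncorrelated with the camera motion. Precisely, for each polynomial $\psi$ of degree at most two, let $U^T\operatorname{diag}(\psi(p_f,q_f))U$ equal the identity times the average of $\psi$ over the frames. Suppose also that the three coordinate blocks of $V$ satisfy

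$$[V_x,V_y,V_z]^T[V_x,V_y,V_z]=\operatorname{diag}(\zeta_x^2,\zeta_y^2,\zeta^2)\otimes I_K,$$

with $\zeta_x,\zeta_y,\zeta>0$. Then $\zeta^2$ is the fraction of $\|X^*\|_F^2$ that lies in the depth.

Let $\Omega\ne0$ be the $2\times2$ covariance matrix of the slopes. For $D=UD'$ we have

$$\|\mathcal KD\|_*=\|(\Omega^{1/2}\otimes D')Q\|_*.$$

No non-zero vector of the form $[c_1v,c_2v]$ lies in the row space of $Y^*$, so $\alpha>0$. Projecting both column blocks onto the range of $V_z$ shows that

$$\|\mathcal KD\|_*\ge\operatorname{tr}(\Omega^{1/2})\,\langle V_z^T,D'\rangle/\zeta,$$

with equality for $D'=V_z^T$. Hence

$$\bar a=\operatorname{tr}(\Omega^{1/2})/\zeta.$$

If the slopes are equally spaced on a circle of radius $\epsilon$, with at least three directions, then $\Omega=\epsilon^2I/2$. The window of Corollary 1(ii) becomes

$$\sqrt2\,\epsilon<a<\sqrt2\,\epsilon/\zeta.$$

It is non-empty for every depth fraction.

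For this motion we can also locate the limit of the nuclear norm without assuming that $\epsilon$ is small. Take $\zeta_x^2=\zeta_y^2=\zeta^2=1/3$. By Lemma 1, $X^*$ does not minimize the nuclear norm on $\mathcal F$ if $\epsilon<1/\sqrt6$, which covers cone half-angles below $22.2^\circ$. On the other hand, let $\mathcal L^*$ be the adjoint of $\mathcal L$, and put

$$N=-\big[\epsilon^{-2}\mathcal L(UV_Z^T),\ \mathcal L^*(UV_Y^T)\big].$$

Since $\mathcal L^*\mathcal L=\epsilon^2I$, we have $UV^T+N\in\mathcal N^\perp$. Moreover, $U^TN=0$, $NV=0$ and $\|N\|^2=(\epsilon^{-2}+\epsilon^2)/6$. So $X^*$ does minimize the nuclear norm for half-angles between $22.5^\circ$ and $67.5^\circ$.

## 5. Conclusions

At small baselines, a non-separable penalty can recover scenes that no convex singular value penalty recovers, while having a single stationary point. Its bilinear parameterization inherits this property with $O(K)$ columns. The ratio of the leading weights to the trailing ones has to be of the order of the baseline. The rule $a_i\propto1/\sigma_i(X_0)$ that underlies the weights in [10, 20] gives $a_K/a_{K+1}=O(\beta)$, which is consistent with this scaling.

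The results are limited to two weight levels, a known $K$ and known cameras. The constant in Theorem 1 is conservative, and the pseudo object space error used in [20] is not covered. Proposition 1 concerns singular value penalties in Euclidean coordinates, and it does not rule out convex penalties that treat the depth axis differently. Uniqueness of the stationary point at intermediate baselines remains open.
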